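\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Par}{\mathcal P}
\newcommand{\gibbs}[1]{\langle #1\rangle}
\newcommand{\dd}{\mathrm d}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\mm}{\mathsf m}

\title{Ferromagnetic boundaries between\\the vertical and the Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove that below the multicritical point the ferromagnetic boundary of a fully connected Ising
spin glass with Gaussian pair couplings can lie arbitrarily close to the Nishimori line. This is the
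largest reentrance that gauge symmetry permits. The models are Sherrington--Kirkpatrick (SK) models
in which the mean and the variance of $J_{ik}$ carry a factor $w_iw_k$, with site weights that take
finitely many values. For equal weights Pei proved that the boundary is vertical. We show that for
every non-constant weight law it is reentrant at every positive temperature below the multicritical
point. Place that point at bias and temperature $1$, let $j_c(T)$ be the critical bias, and let
$\kappa$ be the largest share of $\sum_iw_i^2$ carried by the weights in an interval $[v,2v)$. Then
\[
\kappa/5\le\sup_{0\le T\le1}\bigl(1/j_c(T)-T\bigr)\le8\kappa^{1/12}.
\]
In particular the ground-state threshold can exceed the multicritical bias by any factor. We also
treat equal weights with an added three-spin term of strength $\lambda\le1$, for which the transition
on the Nishimori line stays continuous. Just below the multicritical point the boundary is vertical if
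$\lambda<\sqrt{2/3}$ and reentrant if $\lambda>\sqrt{2/3}$. For $\lambda=0.815$ it starts with a
vertical segment and is reentrant at all small positive temperatures. All the models are mean-field.
\end{abstract}

\section{Introduction}

\subsection{The question}

Take an Ising model with independent Gaussian couplings, each of mean $j$ times its variance. We call
$j\ge0$ the bias. The Nishimori line is the curve $T=1/j$. Suppose that this line is ferromagnetically
ordered exactly for $j>1$, so that the multicritical point is $M=(1,1)$, and let $j_c(T)$ be the bias
at which order sets in at temperature $T$. Nishimori's gauge inequality~\cite{N81} rules out order for
$j<1$, and the line itself is ordered below $M$. Hence
\begin{equation}\label{eq:wedge}
1\le j_c(T)\le1/T\qquad(0<T<1).
\end{equation}
Equality on the left is the vertical boundary proposed by Nishimori~\cite{N86}. If $j_c(T)>1$ we call
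the boundary \emph{reentrant} at $T$. A bias between $1$ and $j_c(T)$ is then ordered at its Nishimori
temperature and not at the lower temperature $T$.

Pei~\cite{Pei} showed that both cases occur in mean field. The Sherrington--Kirkpatrick (SK) model,
whose transition is continuous, has a vertical boundary. The pure $p$-spin models with $p\ge3$, whose
transitions are discontinuous, are reentrant near $M$. The effect is small: in the two explicit
instances of~\cite{Pei} the bias exceeds the multicritical one by less than $0.1\%$. How much of the
range~\eqref{eq:wedge} can a mean-field boundary use? And does a continuous transition force it to be
vertical?

\subsection{Main results}

The right side of~\eqref{eq:wedge} is sharp, even for pair interactions, and continuity does not force
verticality. The examples are two deformations of the SK model.

\paragraph{The weighted model.} Let $\nu$ be a finitely supported probability law on $(0,\infty)$. Give
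the sites weights $w_1,\dots,w_N\in\supp\nu$ whose empirical law tends to $\nu$, and put
\[
H(\sigma)=\sum_{i<k}J_{ik}\sigma_i\sigma_k,\qquad
J_{ik}\sim N\Bigl(j\,\frac{w_iw_k}N,\ \frac{w_iw_k}N\Bigr),\qquad m=\frac1N\sum_iw_i\sigma_i .
\]
The Gibbs measure $\gibbs\cdot$ on $\{\pm1\}^N$ is proportional to $e^{\beta H}$, where $\beta=1/T$.
Multiplying all weights by a constant only rescales $j$ and $\beta$. We therefore assume that the numbers
\[
c_w=w^2\nu(w)
\]
sum to $1$, which puts $M$ at $(1,1)$.

Let $Z$ be the partition function and $F(j)=\lim_N(\beta N)^{-1}\E\log Z$. At $T=0$ let
$F(j)=\lim_NN^{-1}\E\max H$, and let $\gibbs\cdot$ be uniform on the maximizers. Define
\[
j_c(T)=\sup\{j\ge0:F(j)=F(0)\}.
\]
Then $\E\gibbs{m^2}\to0$ for $j<j_c(T)$ and $\liminf_N\E\gibbs{m^2}>0$ for $j>j_c(T)$
(Section~\ref{sec:prelim}).

\begin{theorem}[Unequal weights: reentrance at every positive temperature; from
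Theorem~\ref{thm:weights}]\label{thm:A}
Let $0<T<1$. If $\nu$ is not a point mass, then $1<j_c(T)<1/T$.
\end{theorem}

So an arbitrarily small inhomogeneity destroys the vertical boundary of the SK model. The distance to
the other side of~\eqref{eq:wedge} is controlled by
\[
\kappa=\max_{v>0}\sum_{v\le w<2v}c_w .
\]

\begin{theorem}[Spread-out weights: a boundary close to the Nishimori line; from
Theorem~\ref{thm:close}]\label{thm:B}
For every such $\nu$,
\[
\frac\kappa5\le\sup_{0\le T\le1}\Bigl(\frac1{j_c(T)}-T\Bigr)\le8\kappa^{1/12}.
\]
\end{theorem}

In the coordinates $(1/j,T)$, a sequence of boundaries thus converges uniformly to the Nishimori line
below $M$ if and only if $\kappa\to0$. For an example, take weights proportional to $2^k$ with
probabilities proportional to $4^{-k}$, $1\le k\le n$. Then $\kappa=1/n$. Given any bias $j>1$ and any
$\delta>0$, for large $n$ this model is ordered at $T=1/j$ and has no order at any
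$T\in[0,1/j-\delta]$. The limit $N\to\infty$ is taken at fixed $n$, and we claim no lower bound on the
magnetization that is uniform in $n$.

Theorem~\ref{thm:B} also has a statistical form. Let $x\in\{\pm1\}^N$ be uniform, and observe the
numbers $j(w_iw_k/N)^{1/2}x_ix_k$ in independent standard Gaussian noise. After a gauge transformation
the posterior is the Gibbs measure at $T=1/j$, the maximum-likelihood estimator is the ground state,
and $m$ is the weighted overlap with $x$. A posterior sample is correlated with $x$ for every $j>1$.
Maximum likelihood is asymptotically uncorrelated with $x$ for $j<\kappa^{-1/12}/8$, so it can miss the
recovery threshold by an arbitrarily large factor.

\paragraph{The $2+3$ model.} Now let all weights equal $1$, and add to $H$ the term
$\sum_{i<k<l}J_{ikl}\sigma_i\sigma_k\sigma_l$ with independent
$J_{ikl}\sim N(2\lambda j/N^2,2\lambda/N^2)$. Define $F$ and $j_c$ as before.

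\begin{theorem}[A three-spin term: a sharp threshold near $M$; informal version of
Theorem~\ref{thm:mixed}]\label{thm:C}
For $0\le\lambda\le1$ the transition on the Nishimori line is continuous and lies at $M=(1,1)$. For
$T<1$ close to $1$ one has $j_c(T)=1$ if $\lambda<\sqrt{2/3}$, and $j_c(T)>1$ if $\lambda>\sqrt{2/3}$.
For $\lambda=1$ one has $j_c(T)>1$ at every $0<T<1$. For $\lambda=0.815$ the boundary is vertical near
$M$ and reentrant at all small $T>0$.
\end{theorem}

\subsection{Relation to earlier work}

\paragraph{The SK model.} The vertical boundary was predicted by Toulouse~\cite{Tou}. Dey and
Kang~\cite{DK} reduced it, through Chen's variational formula~\cite{Chen}, to an envelope bound and a
susceptibility identity. Pei~\cite{Pei} proved both, using Lopatto's theorem that the support of the
Parisi measure accumulates at $0$ (see~\cite[Theorem~5.1]{Pei}), and later found the next term of the
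small-field expansion~\cite{Pei2}. These works treat equal weights and pair interactions.

\paragraph{Reentrance.} The closest rigorous results are in~\cite{Pei}. They are the $p$-spin theorem
and a decorated lattice which, at one disorder strength, is ordered at the Nishimori temperature and
disordered below about half of it. The replica computations for the $p$-spin model~\cite{N26} and the
Potts gauge glass~\cite{Potts} find reentrance at discontinuous transitions. On the Bethe lattice a
reentrant local bifurcation was proved in~\cite{CCCST}. The idea that a freezing component destroys
ferromagnetism through the random fields that it creates goes back at least to~\cite{ASBC}. We know of
no earlier proof of reentrance for a fully connected Gaussian pair model, and of no earlier mean-field
example that approaches the right side of~\eqref{eq:wedge}.

\paragraph{The two models.} The weighted model is a multi-species SK model~\cite{BCMT,Pan15} with a
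variance matrix of rank one. Its Nishimori line is solved in~\cite{ACCM,GKKZ}, and a sparse analogue was
studied at the replica-symmetric level in~\cite{KRKK}. The threshold $\sqrt{2/3}$ is analogous to the
change from full to one-step symmetry breaking that Gross, Kanter and Sompolinsky found in the Landau
expansion of the Potts glass~\cite{GKS}. Our proof follows the pattern of Talagrand's concavity criterion
for spherical models~\cite{Tal}.

\paragraph{Existing results used or adapted.} Lemma~\ref{lem:susc} adapts~\cite[Theorem~3.1(b) and
Remark~A.8]{Pei}. Lemma~\ref{lem:criterion} uses the gauge transfer and the Nishimori-line trial
of~\cite[Lemmas~4.4 and~7.10]{Pei}. Lemma~\ref{lem:compare} is a form of a monotonicity property
in~\cite{Pan05}. Theorem~\ref{thm:weights}(c) quotes a convexity result of~\cite{Pei} whose proof is
computer-assisted. It gives the upper bounds on $j_c$ in Theorems~\ref{thm:A} and~\ref{thm:B}. The lower
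bounds on $j_c$, which are the reentrance statements, do not depend on it, and neither does
Theorem~\ref{thm:C}.

\subsection{How the proofs go}

\paragraph{Two moments of the susceptibility.} Each weight has its own zero-field susceptibility
$\chi_w\in(0,\beta]$. The ferromagnetic instability sees the first moment, $1/j_c=\sum_wc_w\chi_w$. The
stability of the spin glass constrains the second, $\sum_wc_w\chi_w^2\le1$. Verticality is therefore the
case of equality in the Cauchy--Schwarz inequality. It fails because $\chi_w$ decreases strictly in $w$.

\paragraph{Approaching the Nishimori line.} The opposite extreme $1/j_c=T$ corresponds to
$\chi_w\in\{0,\beta\}$. We cannot compute the Parisi measure, so we cut it at one quantile and call a
weight light or heavy relative to that overlap. Up to the cut, the optimal diffusion of a light site has
almost no drift. A Hermite expansion and two optimality conditions then show that the light sites use up
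almost all of the bound $\sum_wc_w\chi_w^2\le1$. This leaves the heavy sites with almost no
susceptibility, although they may carry most of the mass $c$.

\paragraph{The three-spin term.} Here verticality is equivalent to equality in the stability bound.
Equality on an interval of overlaps would prescribe the distribution function of the Parisi measure
there. Near $M$ the prescribed function has slope $2-3\lambda^2+o(1)$, and the sign of this slope decides
the question.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the Parisi functional for both models. Sections~\ref{sec:weights}
and~\ref{sec:close} treat the weighted model. Section~\ref{sec:mixed}, which is independent of them,
treats the $2+3$ model. Section~\ref{sec:disc} lists open problems, and Appendix~\ref{app} contains two
deferred proofs.

\section{The Parisi functional}\label{sec:prelim}

Put $\xi(q)=q^2/2$ in the weighted model. In the $2+3$ model put $\xi(q)=q^2/2+\lambda q^3/3$ with
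$0\le\lambda\le1$, and $\nu=\delta_1$. In both cases $H=H^0+jN\xi(m)+O(1)$, where $H^0$ is a centred
Gaussian process with covariance $N\xi(N^{-1}\sum_iw_i\sigma_i\sigma_i')+O(1)$. Fix $\beta<\infty$, let
$Q=\sum_w\nu(w)w$, and set
\[
P(h)=\lim_N\frac1{\beta N}\E\log\sum_\sigma e^{\beta(H^0(\sigma)+hNm)} .
\]
For a probability measure $\mu$ on $[0,Q]$ write $\gamma(s)=\beta\mu([0,s])$. For each weight $w$ let
$u=u_w$ solve
\begin{equation}\label{eq:pde}
\partial_su+\frac{w\xi''(s)}2\bigl(u''+\gamma(s)u'^2\bigr)=0,\qquad u(Q,x)=\frac1\beta\log2\cosh\beta x,
\end{equation}
where primes on $u$ denote $x$-derivatives. The Parisi functional is
\[
\Par(\mu,h)=\sum_w\nu(w)\,u_w(0,wh)-\frac12\int_0^Qs\,\xi''(s)\gamma(s)\,\dd s .
\]

\begin{proposition}[Known facts]\leavevmode
\begin{enumerate}
\item[\textup{(P1)}] \emph{Parisi formula.} $P(h)=\min_\mu\Par(\mu,h)$~\cite{Gue,Pan14,BCMT,Pan15}. The
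functional is strictly convex in $\mu$~\cite{ACb}.
\item[\textup{(P2)}] \emph{Regularity.} $u_w(s,\cdot)$ is even and smooth, with $|u_w'|<1$ and
$0<u_w''\le\beta$. Its $x$-derivatives of positive order are bounded. They and $u_w$ depend continuously on
$(\beta,\mu)$, uniformly in $(s,x)$~\cite{ACa}. Moreover $u_w'''\le0$ for $x\ge0$~\cite[Lemma~5.4]{Pei}.
\item[\textup{(P3)}] \emph{Optimal diffusion.} Let $B$ be a Brownian motion run with variance
$w\xi'(s)$, and let $\dd X_s=w\xi''\gamma\,u_w'(s,X_s)\,\dd s+\dd B_s$ with $X_0=0$. Along $X$,
\[
\dd u_w'=u_w''\,\dd B,\qquad \dd u_w''=-w\xi''\gamma\,(u_w'')^2\,\dd s+u_w'''\,\dd B .
\]
Hence $q_w(s)=\E\,u_w'(s,X_s)^2$ has the continuous derivative $w\xi''(s)\E\,u_w''(s,X_s)^2$~\cite{ACb,JT}.
\item[\textup{(P4)}] \emph{Optimality.} Put $\Gamma=\sum_w\nu(w)wq_w$ and
$G(s)=\int_0^s\xi''(r)(r-\Gamma(r))\,\dd r$. Then $\mu$ minimizes $\Par(\cdot,0)$ if and only if it is
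carried by the minimizers of $G$~\cite{JT}. In that case $0\in\supp\mu$, $G\ge0$, and
\[
G(s)=0,\qquad\Gamma(s)=s,\qquad\Gamma'(s)\le1\qquad\text{for every }s\in\supp\mu .
\]
\end{enumerate}
\end{proposition}

The multi-species formula of~\cite{BCMT,Pan15} applies because the matrix $(ww')$ is nonnegative
definite. It involves the overlaps $q^w$ of the species only through $\sum_w\nu(w)wq^w$, which gives the
scalar form above. A deterministic field only changes the single-site reference measure of each species
and does not affect these proofs. After a change of variables each $u_w$ is the usual one-species
solution. So (P2), (P3), the convexity and the first variation behind (P4) are one-species statements,
summed over $w$.

The second half of (P4) follows from the first. Since $\Gamma(0)=0$ and $\Gamma(Q)<Q$, every minimizer
of $G$ has $G'=0$ and $G''\ge0$, that is, $\Gamma(s)=s$ and $\Gamma'(s)\le1$. If $t=\min\supp\mu$ were
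positive, then $u_w''(s,X_s)$ would be a non-constant martingale on $[0,t]$. Then $\Gamma'$ would be
nondecreasing and non-constant there, which contradicts $\Gamma(t)=t$ and $\Gamma'(t)\le1$.

From now on $\mu$ is the zero-field minimizer unless we say otherwise. By uniqueness and (P2) it is
continuous in $\beta$. Put
\[
\chi_w=u_w''(0,0),\qquad\chi=\sum_wc_w\chi_w .
\]
Then (P4) at $s=0$ gives the \emph{stability bound}
\begin{equation}\label{eq:stab}
\Gamma'(0)=\sum_wc_w\chi_w^2\le1,\qquad\text{and hence}\quad\chi\le1 .
\end{equation}
The measure $\delta_0$ has $u_w'=\tanh\beta x$ and $\chi_w=\beta$. So $\mu\ne\delta_0$ when $\beta>1$.

\paragraph{The biased model.} Split the configurations into short intervals of $m$, tilt each by a field,
and use Gaussian concentration, as in~\cite[Lemma~6.1]{Pei}. This shows that the configurations with $m$
in a closed set $S$ have limiting free energy at most
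\begin{equation}\label{eq:bins}
\sup_{a\in S,\ |a|\le Q}\ \inf_h\bigl\{j\xi(a)+P(h)-ha\bigr\}.
\end{equation}
If this is less than $F(j)$, their expected Gibbs mass tends to $0$. In the other direction, $\xi$ lies
above its tangent at any $a\ge0$ on the whole range of $m$. In the $2+3$ model the difference is
$(m-a)^2(\frac12+\frac\lambda3(m+2a))\ge0$. Combine this with~\eqref{eq:bins} at $h=\pm j\xi'(|a|)$, using
that $P$ is even and $\xi(-|a|)\le\xi(|a|)$. We obtain the existence of $F$ and Chen's formula~\cite{Chen},
\begin{equation}\label{eq:chen}
F(j)=\max_{0\le a\le Q}\bigl\{P(j\xi'(a))-j(a\xi'(a)-\xi(a))\bigr\}.
\end{equation}
The free energies at temperatures $T$ and $0$ differ by at most $T\log2$, so $F$ also exists at $T=0$. At
finite $N$ the free energy is convex in $j$, with derivative $\E\gibbs{\xi(m)}+O(1/N)$, and
$m^2/6\le\xi(m)\le m^2$. This gives the description of $j_c$ by $\E\gibbs{m^2}$ stated in the introduction.

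\begin{lemma}[Susceptibility]\label{lem:susc}
One has $j_c(T)\le1/\chi$. The bound~\eqref{eq:bins} is at most
$F(0)+\sup_{a\in S}\{j\xi(a)-a^2/(2\chi)\}$.
\end{lemma}

\begin{proof}
By (P2), $u_w''(0,\cdot)$ is largest at $0$. Using $\mu$ as a trial gives $P(h)\le P(0)+\chi h^2/2$, and
the choice $h=a/\chi$ proves the second claim. Let $\mu_h$ be the minimizer at field $h$. By uniqueness and
continuity, $\mu_h\to\mu$ as $h\to0$. Hence (P2) gives
\[
P(h)-P(0)\ge\Par(\mu_h,h)-\Par(\mu_h,0)=(\chi+o(1))\,h^2/2 .
\]
Small $a$ in~\eqref{eq:chen} now yields $F(j)-F(0)\ge(j^2\chi-j+o(1))a^2/2$, which is positive if $j\chi>1$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Let $u$ and $\bar u$ solve the differential equation in~\eqref{eq:pde} on $[0,t]$, with the same $w\xi''$
and with bounded nondecreasing coefficients $\gamma\ge\bar\gamma\ge0$. Let their values at time $t$ be even,
convex and smooth, with bounded derivatives of positive order, and suppose that $u'(t,x)\ge\bar u'(t,x)$
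for $x>0$. Let $X$ and $\bar X$ be the corresponding diffusions. Then
\[
u'\ge\bar u'\ \text{ on }[0,t]\times(0,\infty),\qquad u''(0,0)\ge\bar u''(0,0),\qquad
\E\,u'(s,X_s)^2\ge\E\,\bar u'(s,\bar X_s)^2 .
\]
If the inequality at time $t$ is strict, the last one is strict for $0<s\le t$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\section{The Sherrington--Kirkpatrick model with site weights}\label{sec:weights}

In this section and the next, $\xi''\equiv1$. For $\beta\le1$ the measure $\delta_0$ has
$\Gamma'\le\beta^2\le1$, so it is the minimizer by (P4), and $\chi_w=\beta$.

\begin{theorem}[The boundary of the weighted model]\label{thm:weights}\leavevmode
\begin{enumerate}
\item[\textup{(a)}] \emph{Boundary.} $j_c(T)=1/\chi$ for every $T>0$. In particular $j_c(T)=T$ for $T\ge1$.
\item[\textup{(b)}] \emph{Monotonicity.} If $0<T<1$, then $0<\chi_w<\beta$, $\chi_w$ is strictly decreasing
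in $w$, and $\sqrt w\,\chi_w$ is nondecreasing in $w$.
\item[\textup{(c)}] \emph{Marginality.} If $0<T<1$, then $\sum_wc_w\chi_w^2=1$.
\end{enumerate}
Consequently, for $0<T<1$,
\begin{equation}\label{eq:two}
\frac1{j_c(T)}=1-\frac12\sum_wc_w(\chi_w-1)^2=T+\sum_wc_w\chi_w(1-T\chi_w).
\end{equation}
\end{theorem}

Theorem~\ref{thm:A} follows from~\eqref{eq:two} and (b). The inequality $j_c>1$ also follows without (c),
since (b) and~\eqref{eq:stab} give $\chi^2<\sum_wc_w\chi_w^2\le1$ when there are at least two weights.

\begin{proof}
(a) If $j\le1/\chi$, then $j\xi(a)-a^2/(2\chi)\le0$ for all $a$. Now apply both parts of Lemma~\ref{lem:susc}.

(b) The function $\tilde u_w(s,x)=w^{-1/2}u_w(s,\sqrt w\,x)$ solves the differential equation
in~\eqref{eq:pde} with weight $1$ and coefficient $\sqrt w\,\gamma$, and
$\tilde u_w'(Q,x)=\tanh(\beta\sqrt w\,x)$. Its diffusion is $X/\sqrt w$. By Lemma~\ref{lem:compare},
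$\tilde u_w''(0,0)=\sqrt w\,\chi_w$ is nondecreasing in $w$, and $q_w(s)$ is strictly increasing in $w$ for
$s>0$. Next take expectations in the equation for $\dd u_w''$ in (P3). Since $u_w''=\beta(1-u_w'^2)$ at
time $Q$,
\[
\chi_w=\beta(1-q_w(Q))+\int_0^Q\gamma\,\dd q_w=\beta\int(1-q_w(s))\,\mu(\dd s).
\]
As $\mu\ne\delta_0$, this lies in $(0,\beta)$ and decreases strictly in $w$.

(c) We use the following result of Pei~\cite[Proposition~5.5 and Remark~A.10(i)]{Pei}. Let $U$ solve
$\partial_rU+\frac12(U''+yU'^2)=0$ on $[0,r_0]$ with a constant $y>0$. Suppose that $U(r_0,\cdot)$ is even,
convex and smooth with bounded derivatives, and that $U'''(r_0,x)\le0$ for $x\ge0$. Let $Y$ start at $0$ with
drift $yU'$ and unit variance. Then $r\mapsto r^{-1}\E\,U'(r,Y_r)^2$ is convex on $(0,r_0)$.

Suppose that $\Gamma'(0)<1$. Then $\Gamma(s)<s$ for small $s>0$, so $0$ is isolated in $\supp\mu$. Let $t$
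be the next point of the support. On $[0,t)$ the coefficient $\gamma$ is a positive constant. By (P2) the
quoted result applies with $r=ws$, so each $q_w(s)/s$ is convex on $(0,t)$. Therefore so is
$k(s)=\Gamma(s)/s$. Since $k(0+)<1=k(t)$, we get $k'(t)>0$. Thus $\Gamma'(t)=1+tk'(t)>1$, contrary to (P4).

Expanding the two sums in~\eqref{eq:two} and using (a) and (c) proves the last claim.
\end{proof}

\section{A boundary close to the Nishimori line}\label{sec:close}

\begin{theorem}[Distance to the Nishimori line]\label{thm:close}
In the weighted model:
\begin{enumerate}
\item[\textup{(a)}] $1/j_c(T)\le T+8\kappa^{1/12}$ for every $T\in[0,1]$;
\item[\textup{(b)}] $1/j_c(T)\ge T+\kappa/5$ for some $T\in(0,1)$.
\end{enumerate}
\end{theorem}

\paragraph{The obstruction.} The stability bound alone allows $\chi_w\approx1$ for most weights, which
would give a nearly vertical boundary. To exclude this we need to show that the light sites are almost
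marginal on their own. The estimate must be uniform in the number of weights and in $\beta$, so it cannot
use the bound $u_w''\le\beta$.

\subsection{Light sites}

Let $1<Y\le\beta$ and put
\[
t=\min\{s:\gamma(s)\ge Y\}.
\]
Then $t\in\supp\mu$, with $\gamma<Y$ on $[0,t)$ and $\gamma\ge Y$ on $[t,Q]$. With the constant
coefficient $Y$, the differential equation in~\eqref{eq:pde} has a solution whose $x$-derivative is
$\tanh Yx$ at all times. So Lemma~\ref{lem:compare}, applied on $[t,Q]$, gives
\begin{equation}\label{eq:tanh}
u_w'(t,x)\ge\tanh Yx\qquad(x\ge0).
\end{equation}
It follows that $t>0$. Otherwise $\chi_w\ge Y>1$ for all $w$, contrary to~\eqref{eq:stab}.

\begin{lemma}[Light sites]\label{lem:light}
If $Y^2wt\le\eta\le3^{-4}$, then $\chi_w\ge(1-\eta)Y$ and
\[
\frac4t\int_0^tq_w(s)\,\dd s\le(1+36\eta^{1/4})\,q_w(t)+wt\,\chi_w^2 .
\]
\end{lemma}

\begin{proof}
Write $\psi=u_w'(t,\cdot)$ and $\ell=\sqrt{wt}$, so that $B_t\sim N(0,\ell^2)$, and put
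$\|\psi\|^2=\E\psi(B_t)^2$. By (P2), $\psi$ is odd and increasing, and $\psi'$ is nonincreasing in $|x|$.
Lemma~\ref{lem:compare} on $[0,t]$, with $\bar\gamma=0$ and the same value at time $t$, gives
\begin{equation}\label{eq:nodrift}
\E\psi'(B_t)\le\chi_w,\qquad\|\psi\|^2\le q_w(t).
\end{equation}
By Gaussian integration by parts and~\eqref{eq:tanh},
\[
\E\psi'(B_t)=\ell^{-2}\E[B_t\psi(B_t)]\ge\ell^{-2}\E[B_t\tanh YB_t]=Y\,\E\sech^2(YB_t)\ge Y(1-Y^2\ell^2).
\]
This proves the first claim.

\emph{Step 1: no drift.} Let $\bar V_s$ be the conditional expectation of $\psi(B_t)$ given $B$ up to time
$s$. Expand $\psi(B_t)$ in orthonormal Hermite polynomials of $B_t/\ell$, with coefficients $a_r$. Only odd
$r$ occur, $a_1=\ell\,\E\psi'(B_t)$, and $\E\bar V_s^2=\sum_ra_r^2(s/t)^r$. Hence
\begin{equation}\label{eq:hermite}
\frac4t\int_0^t\E\bar V_s^2\,\dd s=\sum_r\frac{4a_r^2}{r+1}\le\|\psi\|^2+a_1^2 .
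\end{equation}

\emph{Step 2: the effect of the drift.} Let $V_s=u_w'(s,X_s)$, a martingale with $V_t=\psi(X_t)$. The drift
of $X$ is at most $wY$ in absolute value on $[0,t)$, so $|X_t-B_t|\le wYt\le d:=\ell\sqrt\eta$. Therefore
\[
|V_t-\bar V_t|\le\omega(B_t),\qquad\omega(x)=\psi(x+d)-\psi(x-d).
\]
Since $|B_t|\ge\ell$ with probability more than $\frac14$, we have $\psi(\ell)\le2\|\psi\|$. Thus
$\omega\le\omega(0)=2\psi(d)\le4\|\psi\|$. Both $\psi'$ and the density of $B_t$ are even and nonincreasing
in $|x|$, so $y\mapsto\E\psi'(B_t+y)$ is largest at $y=0$. This gives
\[
\E\omega(B_t)\le2d\,\E\psi'(B_t)=2\sqrt\eta\,a_1\le2\sqrt\eta\,\|\psi\| .
\]
Hence $\E\omega(B_t)^2\le8\sqrt\eta\,\|\psi\|^2$. Put $\rho=3\eta^{1/4}\le1$. As $V-\bar V$ is a martingale,
$\|V_s-\bar V_s\|_{L^2}\le\rho\|\psi\|$ for all $s\le t$. Also $\|\bar V_s\|_{L^2}\le\|\psi\|$, so
\[
q_w(s)=\E V_s^2\le\E\bar V_s^2+3\rho\|\psi\|^2 .
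\]
Integrate over $s$, and use~\eqref{eq:hermite} and then~\eqref{eq:nodrift}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:close}}

\emph{(a)} Put $\varepsilon=\kappa^{1/12}$, and first let $T>0$. Since $1/j_c=\chi\le1$, we may assume
$T<1$ and $\varepsilon<\frac18$. Choose
\[
Y=\min(\beta,1/\varepsilon),\qquad\eta=\varepsilon^8,\qquad W=\frac\eta{Y^2t},
\]
with $t$ as above. Lemma~\ref{lem:light} applies to every $w\le W$. Split the remaining weights into the
intervals $[2^kW,2^{k+1}W)$, $k\ge0$. Since $q_w\le1$, their contribution to $\Gamma(s)$ is at most
\[
\sum_{w>W}\frac{c_w}w\le\frac{2\kappa}W=\frac{2\kappa Y^2t}\eta\le2\varepsilon^2t .
\]
Because $t\in\supp\mu$, (P4) gives $\Gamma(t)=t$ and $\int_0^t\Gamma=t^2/2$. Multiply the inequality of
Lemma~\ref{lem:light} by $\nu(w)w$, sum over $w\le W$, and add the remaining weights:
\[
2t=\frac4t\int_0^t\Gamma(s)\,\dd s\le(1+36\varepsilon^2)\,t+t\sum_{w\le W}c_w\chi_w^2+8\varepsilon^2t .
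\]
Thus $\sum_{w\le W}c_w\chi_w^2\ge1-44\varepsilon^2$. By~\eqref{eq:stab} and the Cauchy--Schwarz inequality,
\[
\sum_{w>W}c_w\chi_w\le\Bigl(\sum_{w>W}c_w\chi_w^2\Bigr)^{1/2}\le\sqrt{44}\,\varepsilon .
\]
For $w\le W$ we have $\chi_w\ge(1-\eta)Y$, so~\eqref{eq:stab} also gives
\[
\sum_{w\le W}c_w\chi_w\le\frac1{(1-\eta)Y}\sum_wc_w\chi_w^2\le\frac1Y+2\eta\le T+\varepsilon+2\varepsilon^8 .
\]
The two bounds add up to $\chi\le T+8\varepsilon$.

Finally let $j<1/(8\varepsilon)$. We have shown that $F(j)=F(0)$ at all small $T>0$. This equality passes to
the limit $T=0$, so $j_c(0)\ge1/(8\varepsilon)$.

\emph{(b)} Choose an interval $[v,2v)$ that attains $\kappa$. After moving it to the right we may assume
that $v\in\supp\nu$. The number $T\chi_v$ is continuous in $T$ and equals $1$ at $T=1$. By~\eqref{eq:stab} it
is at most $Tc_v^{-1/2}$. So $T\chi_v=\frac12$ for some $T\in(0,1)$. By Theorem~\ref{thm:weights}(b), every
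weight $w\in[v,2v)$ then has $2^{-3/2}\le T\chi_w\le\frac12$, and hence $T\chi_w(1-T\chi_w)>\frac15$. All
terms of the last sum in~\eqref{eq:two} are positive, so this sum is at least $\kappa/(5T)$.\qed

\begin{remark}[Every weight class is unmagnetized]
For $j<j_c(T)$ the average spin over the sites of any one weight $w$ also tends to $0$. Indeed, the trial
$\mu$ shows that a field $h$ on these sites raises the unbiased free energy by at most $\nu(w)\chi_wh^2/2$,
and $\chi_w\le c_w^{-1/2}$ at every temperature. As in~\eqref{eq:bins}, the configurations with $m$ near $0$
and class average near $b\ne0$ lose free energy of order $b^2$. The bound is uniform in $T$, so it includes
$T=0$.
\end{remark}

\section{A three-spin perturbation of the SK model}\label{sec:mixed}

In this section all weights equal $1$, $\xi''(s)=1+2\lambda s$, and $\chi=u''(0,0)$. Let $e(j)$ be the value
of $\limsup_N\E\gibbs{m^2}$ on the Nishimori line $\beta=j$.

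\begin{theorem}[The $2+3$ model]\label{thm:mixed}
Let $0\le\lambda\le1$.
\begin{enumerate}
\item[\textup{(a)}] \emph{Continuity.} $e(j)=0$ for $j\le1$, $e(j)>0$ for $j>1$, and $e(j)\to0$ as
$j\downarrow1$.
\item[\textup{(b)}] \emph{Threshold near $M$.} If $\lambda\ne\sqrt{2/3}$, there is $T_0=T_0(\lambda)<1$ such
that for $T_0<T<1$ one has $j_c(T)=1$ when $\lambda<\sqrt{2/3}$, and $j_c(T)>1$ when $\lambda>\sqrt{2/3}$.
\item[\textup{(c)}] \emph{Lower temperatures.} If $\lambda=1$, then $j_c(T)>1$ for all $0<T<1$. If
$\lambda=0.815$, which is less than $\sqrt{2/3}$, then $j_c(T)>1$ for all small $T>0$.
\end{enumerate}
\end{theorem}

\subsection{The Nishimori line}

For $r>0$ let $\mm(r)=\E\tanh g_r$, where $g_r\sim N(r,r)$. This function is increasing.

\begin{lemma}\label{lem:gauss}
$\mm(r)+\mm(r)^2<r$ for every $r>0$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(a)]
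Let $\beta=j$. For the measure $\delta_0$ the variable $\beta|X_s|$ has the law of $|g_r|$ with
$r=j^2\xi'(s)$, and $\E\tanh^2g_r=\mm(r)$. So the function $G$ of $\delta_0$ is
\[
G_j(a)=\int_0^a\xi''(s)\bigl(s-\mm(j^2\xi'(s))\bigr)\dd s .
\]
Lemma~\ref{lem:gauss} gives $\mm(s+s^2)<s$. Hence for $j\le1$ we have $G_j>0$ on $(0,1]$, and
$\mu=\delta_0$ by (P4).

For $0\le a\le1$ take the trial measure $\delta_a$ and the field $h=j\xi'(a)$, and put $r=j^2\xi'(a)$.
Solving~\eqref{eq:pde} gives
\begin{align*}
j\bigl[j\xi(a)+\Par(\delta_a,h)-ha\bigr]
&=\log2+\tfrac12j^2\xi(1)+\E\log\cosh g_r-\tfrac r2-\tfrac12j^2\bigl(a\xi'(a)-\xi(a)\bigr)\\
&=j\,\Par(\delta_0,0)-\tfrac12j^2G_j(a).
\end{align*}
The second line uses $\frac{\dd}{\dd r}\E\log\cosh g_r=(1+\mm(r))/2$. Negative magnetizations obey the same
bound, because $\xi(-a)\le\xi(a)$. On the other hand $F(j)\ge P(0)$. The difference $\Par(\delta_0,0)-P(0)$
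vanishes for $j\le1$ and is continuous in $j$. By~\eqref{eq:bins}, for each $a_0>0$ the set $\{|m|\ge a_0\}$
therefore has vanishing Gibbs mass when $j\le1$, and also when $j-1$ is small enough. This proves the first
and the last claim.

Now let $j>1$, and let $Z^0$ be the unbiased partition function. Averaged over gauge transformations, the law
of the biased couplings has density $Z^0/\E Z^0$ with respect to the unbiased law. Since relative entropy is
nonnegative, $\E\log Z\ge\log\E Z^0$. Thus $F(j)\ge\Par(\delta_0,0)>P(0)=F(0)$, and $e(j)>0$.
\end{proof}

\begin{lemma}[Criterion for verticality]\label{lem:criterion}
For every $T>0$ one has $j_c(T)\ge1$, with equality if and only if $\chi=1$.
\end{lemma}

\begin{proof}
Nishimori's inequality $\E\gibbs{\sigma_i\sigma_k}_\beta\le(\E\gibbs{\sigma_i\sigma_k}_{\beta=j})^{1/2}$ holds
for interactions of any order~\cite{N81}. Averaging it over all pairs, as in~\cite[Lemma~4.4]{Pei}, gives
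\begin{equation}\label{eq:transfer}
\limsup_N\E\gibbs{m^2}\le e(j)^{1/2}
\end{equation}
at bias $j$ and any temperature. So $j_c\ge1$ by part (a). If $\chi=1$, then $j_c\le1$ by
Lemma~\ref{lem:susc}.

If $\chi<1$, choose $a_0>0$ and $j_1>1$ such that $j_1\xi(a)\le a^2/(2\chi)$ for $|a|\le a_0$. Suppose that
$j_c<j\le j_1$. By Lemma~\ref{lem:susc} the set $\{|m|\le a_0\}$ has free energy at most $F(0)<F(j)$, so its
Gibbs mass vanishes. Then~\eqref{eq:transfer} gives $e(j)\ge a_0^4$. By part (a) this is impossible for $j$
near $1$. Hence $j_c>1$.
\end{proof}

\subsection{The threshold}

Evaluate the derivatives of $u$ at $(s,X_s)$, and put
\[
A=\E(u'')^2,\qquad K=\E(u'')^3,\qquad L=\E(u''')^2 .
\]
Differentiating~\eqref{eq:pde} once more gives $\dd u'''=-3\xi''\gamma\,u''u'''\,\dd s+u''''\,\dd B$. By
It\^o's formula, $A$, $K$ and $L$ are Lipschitz in $s$, and almost everywhere
\begin{equation}\label{eq:AKL}
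\begin{gathered}
\dot A=\xi''(L-2\gamma K),\qquad\dot K=3\xi''\,\E\bigl[u''(u''')^2-\gamma(u'')^4\bigr],\\
\dot L=\xi''\,\E\bigl[(u'''')^2-6\gamma u''(u''')^2\bigr],
\end{gathered}
\end{equation}
where dots denote $s$-derivatives. Since $\Gamma'=\xi''A$, the function $z=A^{-1/2}-(\xi'')^{1/2}$ has the
sign of $1-\Gamma'$. It satisfies $z(0)=1/\chi-1$ and
\begin{equation}\label{eq:z}
\dot z=\frac{\xi''K}{A^{3/2}}\,(\gamma-\gamma_*),\qquad
\gamma_*=\frac L{2K}+\frac{\lambda A^{3/2}}{K(\xi'')^{3/2}},\qquad\gamma_*(0)=\lambda .
\end{equation}

\begin{lemma}[An atom at the origin]\label{lem:atom}
If $\chi=1$, then $\gamma(0)\ge\lambda$.
\end{lemma}

\begin{proof}
Otherwise $\gamma<\gamma_*$ near $0$, by right-continuity. As $z(0)=0$, \eqref{eq:z} gives $\Gamma'>1$ on an
interval $(0,s)$. Then $G(s)<0$, contrary to (P4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(b)]
As $\beta\downarrow1$ we have $\mu\to\delta_0$, and $\Gamma(s)\to\mm(\xi'(s))$ uniformly by (P2). The limit is
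less than $s$ on $(0,1]$. By (P4) the support of $\mu$ therefore shrinks to $\{0\}$.

Let $(\beta,s)\to(1,0)$. By (P2) the bounded variables $u''$, $u'''$ and $u''''$ at $(s,X_s)$ tend in
probability to $1$, $0$ and $-2$, which are the corresponding derivatives of $\log\cosh$ at $0$. Hence
$A,K\to1$ and $L\to0$, and~\eqref{eq:AKL} gives
\[
\dot A=-2\gamma+o(1),\qquad\dot K=-3\gamma+o(1),\qquad\dot L=4+o(1).
\]
The unknown $\gamma\le\beta$ cancels in the derivative of $A^{3/2}/K$, which is $o(1)$. The derivative of
$(\xi'')^{-3/2}$ tends to $-3\lambda$. Thus
\[
\dot\gamma_*=2-3\lambda^2+o(1).
\]
So there is $s_0>0$ such that, for all $\beta>1$ close to $1$, $\supp\mu\subset[0,s_0]$ and $\gamma_*$ is
strictly monotone on $[0,s_0]$. It increases if $\lambda<\sqrt{2/3}$ and decreases if $\lambda>\sqrt{2/3}$.
Recall that $\mu\ne\delta_0$.

\emph{The case $\lambda<\sqrt{2/3}$.} Suppose that $\chi<1$. Then $0$ is isolated in $\supp\mu$. Let $t$ be
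the next point of the support. On $(0,t)$ the coefficient $\gamma$ is constant, so $\gamma-\gamma_*$ is
strictly decreasing. By~\eqref{eq:z}, $\dot z$ changes sign at most once there, from positive to negative.
Since $z(0)>0$, and $z(t)\ge0$ by (P4), we get $z>0$ on $(0,t)$. Then $\Gamma(t)<t$, contrary to (P4). Hence
$\chi=1$.

\emph{The case $\lambda>\sqrt{2/3}$.} Suppose that $\chi=1$. Lemma~\ref{lem:atom} gives
$\gamma\ge\lambda>\gamma_*$ on $(0,s_0]$. So $z>0$ and $\Gamma(s)<s$ there, and $\supp\mu=\{0\}$, a
contradiction. Hence $\chi<1$.

In both cases Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\subsection{Lower temperatures}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}(c)]
Suppose that $j_c(T)=1$. By Lemmas~\ref{lem:criterion} and~\ref{lem:atom}, $\chi=1$ and $\gamma\ge\lambda$ on
$[0,1]$. Let $\bar u$ solve~\eqref{eq:pde} with the constant coefficient $\lambda$. By the Cole--Hopf formula,
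$\bar u(0,x)=\lambda^{-1}\log\E(2\cosh\beta(x+g))^{\lambda/\beta}$ with $g\sim N(0,1+\lambda)$.
Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:low}
1=\chi\ge\bar u''(0,0)=\lambda+(\beta-\lambda)\,
\frac{\E\cosh^{\lambda/\beta-2}(\beta g)}{\E\cosh^{\lambda/\beta}(\beta g)} .
\end{equation}
For $\lambda=1$ and $\beta>1$ the right side exceeds $1$, a contradiction.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$y=\lambda\sqrt{1+\lambda}$. As $\beta\to\infty$, $\beta$ times the numerator in~\eqref{eq:low} tends to
$2\varphi(0)/\sqrt{1+\lambda}$, and the denominator tends to $\E e^{\lambda|g|}=2e^{y^2/2}\Phi(y)$. So the
right side tends to
\[
\lambda+\frac{\varphi(y)}{\sqrt{1+\lambda}\,\Phi(y)} .
\]
For $\lambda=0.815$ one has $\sqrt{1+\lambda}<1.348$ and $y<1.1$. The tabulated values $\varphi(1.1)>0.2178$
and $\Phi(1.1)<0.8644$ show that the limit exceeds $0.815+0.186>1$. Hence~\eqref{eq:low} fails for all large
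$\beta$.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{What verticality requires.} Two properties combine to make the SK boundary vertical: the spin
glass is marginal at overlap $0$, and all sites have the same susceptibility. The weighted model keeps the
first and loses the second. The $2+3$ model keeps the second and can lose the first. The example
$\lambda=0.815$ also shows that exact verticality near $M$ does not determine the boundary at low temperature.

\paragraph{Open problems.}
\begin{itemize}
\item \emph{The rate.} Find the best exponent in the upper bound of Theorem~\ref{thm:B}. It lies between
$1/12$ and $1$.
\item \emph{Zero temperature.} Theorem~\ref{thm:B} includes $T=0$, but the strict inequalities of
Theorems~\ref{thm:A} and~\ref{thm:C} are proved only for $T>0$. Extend them to the ground state.
\item \emph{Unbounded weights.} For a power law with finite mean and infinite second moment, decide for which
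exponents the ground state has a positive threshold.
\item \emph{A return to the vertical.} Decide whether the set $\{T\le1:j_c(T)=1\}$ is always an interval in
the $2+3$ model, and find the values of $\lambda$ for which it is all of $[0,1]$.
\end{itemize}

\appendix
\section{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:mixed}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $a=w\xi''$ and $D=u'-\bar u'$. Both solutions stay even and convex in $x$. Differentiating the two
equations and subtracting gives, for $x>0$,
\[
\partial_sD+\tfrac12aD''+a\gamma u'D'+a\bar\gamma\bar u''D=-a(\gamma-\bar\gamma)\,u'\bar u''\le0 .
\]
Start the diffusion of $u$ at a point $x>0$ at time $s$, and stop it when it reaches $0$ or at time $t$. By
It\^o's formula, $D(r,X_r)\exp\int_s^ra\bar\gamma\bar u''$ is a bounded supermartingale up to the stopping
time. Its final value is nonnegative, because $D(\cdot,0)=0$ and $D(t,\cdot)\ge0$ on $(0,\infty)$. So
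$D(s,x)\ge0$. The diffusion survives until $t$ with positive probability, so a strict inequality at time $t$
gives $D(s,x)>0$. Dividing by $x$ and letting $x\downarrow0$ gives $u''(0,0)\ge\bar u''(0,0)$.

The processes $|X|$ and $|\bar X|$ are diffusions reflected at $0$. They have the same variance and ordered
Lipschitz drifts $a\gamma u'\ge a\bar\gamma\bar u'$. By the one-dimensional comparison theorem, $|X_s|$
stochastically dominates $|\bar X_s|$. Since $\bar u'(s,x)^2$ is nondecreasing in $|x|$,
\[
\E\,u'(s,X_s)^2\ge\E\,\bar u'(s,X_s)^2\ge\E\,\bar u'(s,\bar X_s)^2 .
\]
In the strict case the first inequality is strict for $s>0$, as $X_s\ne0$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Write $g=g_r$ and $\theta=\tanh g$. The density of $g$ is $e^x$ times an even function, so
$\E f(g)=\E[f(g)\theta]$ for odd $f$. Hence $\mm=\E\theta=\E\theta^2$, $\tau:=\E\theta^3=\E\theta^4$ and
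$\E[g\theta]=r$. With Gaussian integration by parts we also get
\[
\E[g\theta^3]=\E[g\theta^2]=r\,\E[\theta^2+2\theta(1-\theta^2)]=r(3\mm-2\tau),\qquad
\mm'=\E[(1-\theta)(1-\theta^2)]=1-2\mm+\tau .
\]
Tilt the law of $g$ by the density $g\theta/r$. The function $\theta/g$ decreases in $|g|$, and $\theta^2$
increases in $|g|$. By Chebyshev's association inequality they are negatively correlated under the tilted
law, that is,
\[
\frac\tau r\le\frac\mm r\,(3\mm-2\tau),\qquad\text{or}\qquad(1+2\mm)\tau\le3\mm^2 .
\]
Therefore $(\mm+\mm^2)'=(1+2\mm)(1-2\mm+\tau)\le1-\mm^2<1$. Integrate from $\mm(0+)=0$.
\end{proof}

\end{document}
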